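# COUNTING INVERSIONS IN HIGHER DIMENSIONS: EFFICIENT ALGORITHMS FOR REPEATED MEDIANS AND INTERSECTING PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many robust estimators are medians or repeated medians of a function $h(p,q)$ over all pairs of $n$ observations. When $h$ is a slope, they can be computed quickly by counting inversions. For general semialgebraic $h$, range searching gives a running time whose exponent tends to 2 as the number of coordinates grows. We replace inversions by linking numbers and obtain the following results on the real RAM, with all dimensions and degrees fixed. (1) If $h$ is continuous and is described by polynomials of *contact rank* at most $d$, a quantity read off from mixed second derivatives, then its repeated median and any order statistic can be computed exactly in $O(n^{2-1/d+\varepsilon})$ expected time. The exponent does not depend on the number of coordinates. (2) The intersecting pairs among $n$ semialgebraic sets of constant complexity in $\mathbb R^d$ can be counted in $O(n^{2-1/(2d+1)+\varepsilon})$ expected time, and in $O(n^{2-1/d+\varepsilon})$ expected time if the sets are compact and convex. (3) For every rational $h$ of contact rank $d\ge2$, two-sample selection is, up to a logarithmic factor, at least as hard as Hopcroft's problem for integer data in $\mathbb R^d$.

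## 1. Introduction

A standard way to build a robust estimator is to compute an estimate from every pair of observations and then take medians. Let $p_1,\dots,p_n\in\mathbb R^a$ and $q_1,\dots,q_n\in\mathbb R^b$. Let $h$ be a *kernel*, by which we mean a fixed continuous semialgebraic function on an open set that contains the pairs under consideration. The *repeated median* (RM) of Siegel (1982) is

$$\hat\theta=\underset{i}{\operatorname{med}}\ \underset{j}{\operatorname{med}}\ h(p_i,q_j).$$

Medians are taken to be order statistics, and our algorithms allow arbitrary prescribed ranks in their place. The *selection* problem asks for the $r$-th smallest of all the values $h(p_i,q_j)$. Both problems also have a one-sample form, in which $q_j=p_j$ and the terms with $i=j$ are omitted. The slope kernel gives the RM and Theil–Sen line estimators. A distance kernel gives scale estimators of the type introduced by Rousseeuw and Croux (1993).

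For slopes, Cole, Salowe, Steiger, and Szemerédi (1989) solved selection in $O(n\log n)$ time. Mount and Netanyahu (1991) computed the RM in $O(n\log^2n)$ expected time, and Matoušek, Mount, and Netanyahu (1998) improved this to $O(n\log n)$. These algorithms use the fact that two lines cross inside a slab exactly when their order is inverted between its two sides.

Other kernels are usually handled by range searching. The closest earlier results are the following.

- For any fixed semialgebraic relation with $a=b$, the related pairs can be counted in $O(n^{2-2/(a+1)+\varepsilon})$ time (see Agarwal, Aronov, Ezra, Katz, and Sharir 2022). The saving vanishes as $a$ grows.
- If one side consists of points of $\mathbb R^d$, then $O(n^{2-1/d+\varepsilon})$ time suffices, however many parameters the other side has (Agarwal, Matoušek, and Sharir 2013).
- Chan, Cheng, and Zheng (2024) count the intersections of planar algebraic arcs in $O(n^{3/2+\varepsilon})$ time, although both sides have many parameters. They use the lens cutting of Sharir and Zahl (2017), which is a planar technique.

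We show that an exponent independent of $a$ and $b$ is available in far greater generality. Consider the hypersurfaces $\{p:P(p,q)=0\}$, indexed by $q$, that pass through a generic point $p$. The *contact rank* of $P$ is the dimension of the cone formed by their normals at $p$. A kernel has contact rank at most $d$ if the condition $s<h<t$ can be written using polynomials of contact rank at most $d$. For a rational kernel this is a direct calculation with the derivatives of $h$. Precise definitions appear in Subsection 4.1. We prove the following.

- For a kernel of contact rank at most $d$, the RM and selection problems can be solved in $O(n^{2-1/d+\varepsilon})$ expected time (Theorem 4.3). For the spectral distance between symmetric $d\times d$ matrices, this lowers the range searching exponent $2-4/(d^2+d+2)$ to $2-1/d$, an improvement for every $d\ge3$.
- Intersecting pairs of arbitrary semialgebraic sets of constant complexity in $\mathbb R^d$ can be counted with exponent $2-1/(2d+1)+\varepsilon$. For compact convex sets the exponent is $2-1/d+\varepsilon$ (Theorem 5.3). To our knowledge, no subquadratic exponent depending only on $d$ was known for $d\ge3$.
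- Every rational kernel of contact rank $d\geq 2$ encodes Hopcroft's point–hyperplane incidence problem for integer data. The two-sample selection problem encodes it in $\mathbb R^d$, and the two-sample RM encodes it in $\mathbb R^{d-1}$ (Theorem 6.1).

The algorithms are randomized, always give the correct answer, and assume nothing about the distribution of the data. They work in the real RAM model of Subsection 2.1. The constants depend on $\varepsilon$, on the dimensions, and on the degrees.

The proof has two parts. An inversion is a linking number of two 0-dimensional cycles, and we first give a fast algorithm for linking numbers of cycles of any fixed dimension. We then show that the sign of a polynomial of contact rank $d$ is determined by a bounded number of linking numbers of cycles of dimension at most $d-1$.

Several ingredients are borrowed. Interval contraction with per-row counts follows [18]. The partition theorem is due to Guth (2015), and it was made algorithmic by Agarwal, Aronov, Ezra, and Zahl (2021). Separating objects that end in a cell from those that cross it is the long/short method of Chazelle, Edelsbrunner, Guibas, and Sharir (1994). Ezra and Sharir (2022) applied that method to polynomial partitions in $\mathbb R^3$. Ellenberg, Solymosi, and Zahl (2016) turned planar tangencies into intersections in space. The bilinear form that defines contact rank underlies the rotational curvature of harmonic analysis (Stein 1993). The local structure in the rank one case was described by Parcet, de la Salle, and Tablate (2023).

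Section 2 collects the basic tools, and Section 3 gives the linking algorithm. Section 4 treats kernels, Section 5 treats sets, and Section 6 gives the reductions. Section 7 discusses what remains open.

## 2. General Approach and Basic Tools

### 2.1. Model of Computation and Degeneracies

A semialgebraic object has *bounded format* if its ambient dimension and the number and degrees of its defining polynomials are bounded by constants. As is usual in semialgebraic range searching, we assume that a fixed semialgebraic function or predicate of $O(1)$ real numbers can be evaluated in constant time.

On objects of bounded format, the following operations then take constant time [4], [5]: quantifier elimination, decomposition into smooth cells, triangulation, finding connected components, and choosing a point of a nonempty set. The results have bounded format, and their coefficients are algebraic over those of the input.

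We remove degeneracies symbolically, in the manner of Edelsbrunner and Mücke (1990). A *new small number* is positive, sufficiently small compared with all earlier numbers, and transcendental over them. To *perturb* an object is to translate it by its own vector of new small numbers. Such a vector avoids every lower-dimensional semialgebraic set defined over the earlier numbers.

Every geometric quantity below is a semialgebraic function, of bounded format, of $O(1)$ inputs and $O(1)$ such symbols. Each test is therefore decided in constant time by quantifier elimination. A run and its correctness proof involve finitely many sign conditions, so in the proofs we regard the symbols as actual real numbers.

### 2.2. Interval Contraction

For a matrix $(h_{ij})$, the *row counts* at $x$ are

$$c_i(x)=\#\{j:h_{ij}\le x\},\qquad c_i^-(x)=\#\{j:h_{ij}<x\}.$$

They tell us whether the desired value is less than, equal to, or greater than $x$. For example, suppose that we select rank $r_i$ in row $i$, and then rank $r$ among the results. The answer is at most $x$ exactly when $c_i(x)\ge r_i$ for at least $r$ rows. It is less than $x$ exactly when the same holds for $c_i^-$.

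**Lemma 2.1:** Suppose that an entry can be evaluated in constant time and that the row counts can be found in expected time $T(n)\ge n$. Then the RM and selection problems can be solved in $O(T(n)\log n)$ expected time.

**Proof:** Maintain an open interval $(x_{lo},x_{hi})$ containing the answer. Row $i$ has $c_i^-(x_{hi})-c_i(x_{lo})$ entries in it. Choose a row with probability proportional to this number, and scan it to obtain a uniformly random entry $x$ of the interval. The counts at $x$ either identify $x$ as the answer or allow it to replace an endpoint. With probability at least $1/2$, at least a quarter of the remaining entries are discarded. ■

### 2.3. Block Decompositions

A *block* is a matrix $uv^{T}$, given by the lists of nonzero entries of $u$ and $v$. Its *size* is the length of the longer list. If a matrix is given as a sum of blocks, its row sums can be found in time proportional to $n$ plus their total size.

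Fix an integer $d\ge1$ and put $\gamma=2-1/d$. The *weight* of a sum of blocks is $\sum(\text{size})^\gamma$. We consider classes of matrices whose entries are determined by a row object and a column object. Such a class is *$d$-decomposable* if the following holds for every $\varepsilon>0$. Given at most $n$ objects on each side, we can write their matrix as a sum of blocks of weight $O(n^{\gamma+\varepsilon})$, in expected time $O(n^{\gamma+\varepsilon})$.

**Lemma 2.2:** Let $N_1,\dots,N_e$ be $d$-decomposable matrices with bounded integer entries, where $e$ is a constant. Then any fixed function of $N_1,\dots,N_e$, applied entrywise, is $d$-decomposable.

**Proof:** By interpolation we may take the function to be a polynomial. Constants and sums are immediate. For an entrywise product, first decompose one factor, obtaining blocks $u_\alpha v_\alpha^T$ of sizes $n_\alpha$. Then decompose the other factor on the rows and columns of each block, and multiply the resulting vectors entrywise by $u_\alpha$ and $v_\alpha$. The time and the weight are

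$$O\Big(\sum_\alpha n_\alpha^{\gamma+\varepsilon}\Big)=O\Big(n^\varepsilon\sum_\alpha n_\alpha^\gamma\Big)=O(n^{\gamma+2\varepsilon}).\qquad ■$$

### 2.4. Chains and Linking Numbers

A *$k$-chain* in $\mathbb R^m$ is a finite integer combination of oriented $k$-dimensional semialgebraic cells, up to subdivision. Its *support* is the closure of the union of these cells. All our chains have bounded format and bounded coefficients. Cells may be unbounded, and boundary at infinity is ignored. A *cycle* is a chain with zero boundary. A *compact boundary* is the boundary of a chain with compact support.

We use the following standard facts [5], [22]. The first three hold both over the integers and modulo 2.

**(T1)** Let $C$ and $B$ have complementary dimensions, and suppose that their supports meet in a compact set avoiding both boundaries. Then the intersection number $C\cdot B$ is defined. It is a sum of local contributions and is invariant under orientation-preserving homeomorphisms. A transversal crossing of two cells contributes the product of their coefficients and the sign of the crossing.

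**(T2)** A compact boundary $A$ of bounded format equals $\partial C$ for a compact chain $C$ of bounded format, for instance a cone over $A$. Let $A$ and $B$ be disjoint compact boundaries of dimensions $k$ and $l$ in $\mathbb R^{k+l+1}$. Their *linking number* $\operatorname{lk}(A,B)=C\cdot B$ is independent of $C$ and is unchanged by small translations.

**(T3)** Suppose that cycles $C$ and $B$ of positive complementary dimensions meet only inside an open ball. Restrict both to the ball and take boundaries. Then $C\cdot B$ is the linking number of these boundaries in the bounding sphere, up to a sign that depends only on the dimensions.

**(T4)** The sum of the $k$-dimensional cells of a real algebraic set of dimension at most $k$ is a cycle modulo 2 (Borel and Haefliger 1961).

## 3. An Algorithm for Linking Numbers

Let $A_i$ and $B_j$, $1\le i,j\le n$, be compact boundaries in $\mathbb R^m$ of dimensions $k$ and $l$, where $m=k+l+1$. Assume that each $A_i$ is disjoint from each $B_j$. We decompose the matrix $\operatorname{lk}(A_i,B_j)$ by induction on $m$.

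### 3.1. Lowering the Dimension

The first step is the analogue of reading crossings in a slab from the orders on its sides.

**Lemma 3.1:** Let $C_i$ and $B_j$ be cycles of dimensions $k'$ and $l'$ in $\mathbb R^{k'+l'}$, and suppose that each $C_i$ meets each $B_j$ in a compact set. If $l'=0$, the matrix $C_i\cdot B_j$ is a single block. If $k',l'\ge1$, it can be expressed in $O(n)$ time as a linking matrix, up to sign, of compact boundaries of dimensions $k'-1$ and $l'-1$ in $\mathbb R^{k'+l'-1}$.

**Proof:** If $l'=0$, then $C_i$ is a multiple of the whole space, and $C_i\cdot B_j$ is this multiple times the sum of the coefficients of $B_j$. Otherwise apply (T3) to a ball whose radius is the reciprocal of a new small number. Then project the sphere stereographically from a generic point. ■

### 3.2. Partitioning

Guth's theorem [15] concerns a finite family $\Gamma$ of varieties of bounded format and dimension at most $k$ in $\mathbb R^m$. For every $D\ge1$, it provides a nonzero polynomial $\Phi$ of degree at most $D$ such that each component of $\{\Phi\ne0\}$ meets $O(D^{k-m}|\Gamma|)$ of the varieties. The constant is independent of $D$. A polynomial of degree $O(D)$ has $O(D^m)$ such components [4].

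**Lemma 3.2:** Let $D$ be a constant, and let $I,J$ be index sets of size at most $n'$. In $O(n')$ expected time we can find a nonzero polynomial $\Phi$ of degree at most $2D$ such that every component of $\{\Phi\ne0\}$ meets

- at most $cn'/D^{l+1}$ of the $A_i$ with $i\in I$, and
- at most $cn'/D^{k+1}$ of the $B_j$ with $j\in J$.

Here $c$ is independent of $D$. The coefficients of $\Phi$ are algebraic over those of $O(1)$ sampled cycles.

**Proof:** Each support lies in a variety of the same dimension and of bounded format. Draw random samples from $I$ and $J$. The product of Guth's polynomials for the two samples satisfies the corresponding bounds for the samples. A polynomial with this property can therefore be found in constant time by quantifier elimination.

Consider the sets $\{i:A_i\text{ meets }\tau\}$, where $\tau$ ranges over all components for all polynomials of degree at most $2D$. They come from a semialgebraic family, so their VC-dimension is bounded. The same holds for the $B_j$. Samples of a sufficiently large constant size thus estimate all the relevant fractions within $D^{-m}$, with probability at least $1/2$. We check the bounds in $O(n')$ time and repeat if they fail. ■

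### 3.3. The Recursion

Choose compact chains $C_i$ with $\partial C_i=A_i$. Perturb every $C_i$, together with its boundary, and every $B_j$. This does not change the linking numbers.

By Sard's theorem, $C_i$ and $B_j$ now meet in a bounded number of transversal crossings. For an open set $W$, let $N_W(i,j)$ be the total contribution of the crossings that lie in $W$. We want $N_{\mathbb R^m}$.

Put $\kappa=\max(k,l)$, and let $D$ be a large constant. The initial call of the following procedure has all the indices, $W=\mathbb R^m$, and $n'=n$.

**procedure** Link$(I,J,W,n')$
(\* Output blocks whose sum is $N_W$ on $I\times J$, where $|I|,|J|\le n'$. \*)

1. If $n'\le D^{\kappa+1}$, output each entry as a block and return.
2. Compute $\Phi$ by Lemma 3.2. Output each entry of a sampled row or column as a block, and delete the sampled indices from $I$ and $J$.
3. Compute a cylindrical algebraic decomposition for $\Phi$ and the polynomials of all ancestor calls.
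4. For each component $\tau$ of $\{\Phi\ne0\}$:
   - (a) Let $I_\tau$ and $J_\tau$ index the $A_i$ and the $B_j$ that meet $\tau$.
   - (b) For each open cell $\omega\subset W\cap\tau$ of Step 3, decompose $N_\omega$ on $(I\setminus I_\tau)\times J$, using Lemma 3.1 and the algorithm for dimension $m-1$.
   - (c) Cut $I_\tau$ and $J_\tau$ into as few groups as possible of size at most $n''=\lceil n'/D^{\kappa+1}\rceil$. For every pair of groups $I',J'$, call Link$(I',J',W\cap\tau,n'')$.

**Theorem 3.3:** If $k,l\le d-1$, the matrix $\operatorname{lk}(A_i,B_j)$ has bounded entries and is $d$-decomposable.

**Proof:** The entries are bounded because the coefficients and the numbers of crossings are bounded.

*Correctness.* We first show that no crossing of a pair $(i,j)$ surviving Step 2 lies in a lower-dimensional cell of Step 3.

Let $E$ be the real closure of the field generated by the unperturbed data and by the perturbations of the indices sampled in this call and its ancestors. The lower-dimensional cells lie in a hypersurface $Z$ defined over $E$. All sampled indices have been deleted, so the perturbation vectors $u$ of $C_i$ and $v$ of $B_j$ are algebraically independent over $E$.

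A crossing at $z\in Z$ would give $(u,v)=(z-x,z-y)$, with $x$ and $y$ in the unperturbed supports. Such pairs form a set defined over $E$ of dimension at most

$$(m-1)+(k+1)+l=2m-1.$$

This contradicts the independence of the $2m$ coordinates of $(u,v)$.

Hence $N_W=\sum_\tau N_{W\cap\tau}$ on the surviving pairs, and $N_{W\cap\tau}$ is the sum of $N_\omega$ over the open cells $\omega\subset W\cap\tau$. For each $\tau$ there are three cases.

- If $i\notin I_\tau$, neither $C_i$ nor $B_j$ has boundary in $\omega$. An orientation-preserving semialgebraic homeomorphism $\omega\to\mathbb R^m$ turns their restrictions into cycles of dimensions $k+1$ and $l$ with finite intersection. Lemma 3.1 gives one block if $l=0$, which covers the base case $m=1$. Otherwise it gives a linking problem of dimensions $k$ and $l-1$ in $\mathbb R^{m-1}$.
- If $i\in I_\tau$ and $j\notin J_\tau$, then $N_{W\cap\tau}(i,j)=0$.
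- If $i\in I_\tau$ and $j\in J_\tau$, the pair is handled exactly once in Step 4(c).

*Cost.* Step 3 involves $O(\log n)$ polynomials of bounded degree. The decomposition has $\log^{O(1)}n$ cells and is computed in $\log^{O(1)}n$ time [4]. Each cell is defined by roots of $O(1)$ projection polynomials, each of which depends on $O(1)$ of the given polynomials. Thus each cell, and its homeomorphism onto $\mathbb R^m$, has bounded format.

By induction, a call costs $O(n'^{\,\gamma+\varepsilon}\log^{O(1)}n)$ in both expected time and weight, apart from its recursive calls. The number of recursive calls is

$$O(D^m)\cdot O(D^{\kappa-l})\cdot O(D^{\kappa-k})\le c_1D^{2\kappa+1},$$

where $c_1$ is independent of $D$. Also $n''\le 2n'/D^{\kappa+1}$. Since $\kappa+1\le d$, we have

$$(\kappa+1)\gamma\ge2\kappa+1 .$$

For $\varepsilon\le1$, the calls at depth $e$ therefore cost $O((8c_1)^e\,n^{\gamma+\varepsilon}\log^{O(1)}n)$ in total. The depth is $O(\log n/\log D)$. Taking $D$ large makes the sum $O(n^{\gamma+2\varepsilon})$. ■

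**Corollary 3.4:** Let $C_i$ and $B_j$ be cycles of dimensions $k'$ and $l'$ in $\mathbb R^{k'+l'}$, where $1\le k',l'\le d$. Suppose that each $C_i$ meets each $B_j$ in a compact set. Then $C_i\cdot B_j$ is $d$-decomposable. If they are only cycles modulo 2, then $(-1)^{C_i\cdot B_j}$ is $d$-decomposable.

**Proof:** The first claim follows from Lemma 3.1 and Theorem 3.3.

For the second, Lemma 3.1 gives compact boundaries modulo 2. For each of them, orient the cells of a bounding chain arbitrarily and take the integer boundary. This is an integer compact boundary that reduces to the given one modulo 2.

Perturb these lifts. Their dimensions sum to less than the ambient dimension, so every row lift becomes disjoint from every column lift. The linking numbers modulo 2 do not change. Now apply Theorem 3.3, and then Lemma 2.2 with the function $N\mapsto(-1)^N$. ■

## 4. An Algorithm for Kernels of Bounded Contact Rank

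### 4.1. Contact Rank

Let $\Bbbk$ be a field of characteristic zero. Let $P\in\Bbbk[p,q]$ be irreducible and involve both $p$ and $q$. Write $S$ for the hypersurface $P=0$, and $K$ for its function field, the fraction field of $\Bbbk[p,q]/(P)$. The *contact rank* of $P$ is one plus the rank over $K$ of the bilinear form

$$(u,v)\longmapsto\sum_{i,j}\frac{\partial^2P}{\partial p_i\,\partial q_j}\,u_iv_j\qquad\text{on}\qquad\{u\cdot\nabla_pP=0\}\times\{v\cdot\nabla_qP=0\}.\tag{1}$$

A polynomial that does not involve both $p$ and $q$ has contact rank 0.

A kernel $h$ has *contact rank at most $d$* if, on its domain and for $s<t$, the condition $s<h(p,q)<t$ is a fixed Boolean combination of sign conditions on polynomials in $p,q,s,t$ whose irreducible factors over $\mathbb R(s,t)$ all have contact rank at most $d$.

Suppose that $h=f/g$ is rational, in lowest terms, and depends on both arguments. We define its contact rank by (1), with $h$ in place of $P$ and $\mathbb R(p,q)$ in place of $K$. This is consistent with the previous definition. Indeed, $s<h<t$ is equivalent to $(f-sg)(f-tg)<0$. The polynomial $f-tg=g\,(h-t)$ is irreducible, and its form (1) is $g$ times that of $h$.

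For the slope kernel, $f-tg$ has no mixed terms, so the contact rank is 1.

### 4.2. Sharing a Point in a Space of Small Dimension

Two points determine slope $t$ exactly when they have the same intercept $y-tx$. The next lemma generalizes this. Generically, $P(p,q)=0$ exactly when a variety attached to $p$ meets a variety attached to $q$, in a space whose dimension is controlled by the contact rank.

**Lemma 4.1:** Let $P$ have contact rank $d\ge1$. There are integers $0\le\alpha,\beta\le d-1$, a smooth affine variety $M$ of dimension $\alpha+\beta+1$, and irreducible closed subvarieties $X\subset M\times\mathbb A^a$ and $Y\subset M\times\mathbb A^b$, all over $\Bbbk$, with the following properties.

1. The projections $X\to\mathbb A^a$ and $Y\to\mathbb A^b$ are dominant, with generic fibers of dimensions $\alpha$ and $\beta$.
2. The fiber product $X\times_MY=\{(z,p,q):(z,p)\in X,\ (z,q)\in Y\}$ projects into $S$. This projection is an isomorphism over a nonempty open subset of $S$.

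**Proof:** *The field of normals.* Write $p=(x,y)$, where $x=(x_1,\dots,x_{a-1})$ and $P$ involves $y$. Then $(x,q)$ is a transcendence basis of $K$, and the partial derivatives with respect to it extend to $K$. Put

$$\xi_i=\partial y/\partial x_i,\qquad K_1=\Bbbk(p,\xi).$$

The vector $(-\xi,1)$ is proportional to $\nabla_pP$, and the vectors $e_i+\xi_ie_a$ span the first kernel in (1). Differentiating $\nabla_qP+P_y\nabla_qy=0$ with respect to $x_i$ gives

$$\nabla_q P_{x_i}+\xi_i\nabla_q P_y\equiv-P_y\nabla_q\xi_i\pmod{\nabla_qy}.$$

Since $\nabla_qy$ is a nonzero multiple of $\nabla_qP$, the vectors $\nabla_qy,\nabla_q\xi_1,\dots,\nabla_q\xi_{a-1}$ have rank $d$. By the Jacobian criterion, $K_1$ has transcendence degree $a-1+d$ over $\Bbbk$. The coordinates of $p$ are algebraically independent in $K$, because $P$ involves $q$. Hence

$$\operatorname{trdeg}\big(K_1/\Bbbk(p)\big)=d-1.\tag{2}$$

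This is the description by normals given in the introduction.

*Characteristics.* We use Cauchy's method of characteristics. By (2), there are polynomials $H_1,\dots,H_{a-d}$ over $\Bbbk(p)$ that vanish at $\xi$ and have linearly independent gradients there. For each such $H$, define a derivation of $K$ by

$$\delta=\sum_iH_{\xi_i}\frac{\partial}{\partial x_i}.$$

These $a-d$ derivations are linearly independent, and they annihilate $q$.

Each of them maps $K_1$ into itself. This is clear for $\delta x_i=H_{\xi_i}$ and $\delta y=\sum_iH_{\xi_i}\xi_i$. Differentiating $H(x,y,\xi)=0$ with respect to $x_j$, and using $\partial\xi_i/\partial x_j=\partial\xi_j/\partial x_i$, gives

$$\delta\xi_j=-H_{x_j}-\xi_jH_y\in K_1 .$$

*The common field.* Let $\mathcal I$ be the ideal of polynomials over $K_1$ that vanish at $q$. Let $F\subset K_1$ be generated over $\Bbbk$ by the coefficients of its reduced Gröbner basis.

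Take an element $G$ of this basis, and let $G^\delta$ be obtained by applying $\delta$ to its coefficients. These new coefficients lie in $K_1$, and $G^\delta(q)=\delta(G(q))=0$. So $G^\delta\in\mathcal I$. Since $G$ is monic and reduced, no monomial of $G^\delta$ is a leading monomial of $\mathcal I$. Therefore $G^\delta=0$.

Thus $a-d$ independent derivations annihilate $F(q)$, and

$$\operatorname{trdeg}\big(F(q)/\Bbbk\big)\le(a+b-1)-(a-d)=b+d-1.$$

Set $\alpha=\operatorname{trdeg}(F(p)/\Bbbk(p))$ and $\beta=\operatorname{trdeg}(F(q)/\Bbbk(q))$. We have just shown that $\beta\le d-1$, and (2) gives $\alpha\le d-1$.

The standard monomials in $q$ span $F[q]$ over $F$ and are linearly independent over $K_1$. Hence $F(p)$ and $F(q)$ are linearly disjoint over $F$. They generate $K$. With $m=\operatorname{trdeg}(F/\Bbbk)$, it follows that

$$a+b-1=(a+\alpha)+(b+\beta)-m,$$

so $m=\alpha+\beta+1$.

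*The varieties.* Choose a finitely generated $\Bbbk$-algebra $\mathcal R$ with fraction field $F$. After inverting one element, we may assume that $\mathcal R$ is smooth and that the subrings $\mathcal R[p]$ and $\mathcal R[q]$ of $K$ are free $\mathcal R$-modules (generic freeness [11]). Let $M$, $X$, and $Y$ have the coordinate rings $\mathcal R$, $\mathcal R[p]$, and $\mathcal R[q]$. Property 1 holds by construction.

The coordinate ring of $X\times_MY$ is $\mathcal R[p]\otimes_{\mathcal R}\mathcal R[q]$. It is free over $\mathcal R$, so it embeds in $F[p]\otimes_FF[q]$, which embeds in $K$ by linear disjointness. It is therefore $\mathcal R[p,q]$. This is a finitely generated extension of the coordinate ring of $S$ with the same fraction field. The two rings agree after a common denominator is inverted, which proves Property 2. ■

### 4.3. Computing Signs

We now move each $p_i$ along a segment from a common base point, and count its crossings of the hypersurface inside the slab $(0,1)\times M$.

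**Lemma 4.2:** Let $\Bbbk\subset\mathbb R$ be finitely generated, and let $P\in\Bbbk[p,q]$ be irreducible of contact rank at most $d$. Suppose that the coordinates of all the $p_i$ and $q_j$ are algebraically independent over $\Bbbk$. Then $\operatorname{sign}P(p_i,q_j)$ is $d$-decomposable. The constants do not depend on the embedding of $\Bbbk$ in $\mathbb R$.

**Proof:** If the contact rank is 0, the matrix is one block. Otherwise take $M$, $X$, and $Y$ from Lemma 4.1, and let $m=\dim M$. Their equations are fixed over $\Bbbk$, so their format does not depend on the embedding.

Let $o\in\mathbb R^a$ be a vector of new small numbers, and put $\ell_i(\sigma)=o+\sigma(p_i-o)$. The polynomial $P(\cdot,q_j)$ is irreducible over $\Bbbk(q_j)$, and the line $\ell_i$ is generic over this field. The line thus meets its zero set transversally, and misses every subvariety of $\mathbb A^a$ of codimension at least 2 defined over this field.

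Consequently every root $\sigma$ of $P(\ell_i(\sigma),q_j)$ is simple. Moreover $(\ell_i(\sigma),q_j)$ is a *generic* point of $S$, meaning that it lies in no proper subvariety of $S$ defined over $\Bbbk$. If $\nu_{ij}$ is the number of roots in $(0,1)$, then

$$\operatorname{sign}P(p_i,q_j)=(-1)^{\nu_{ij}}\operatorname{sign}P(o,q_j).\tag{3}$$

In the manifold $(0,1)\times M(\mathbb R)$, which has dimension $\alpha+\beta+2$, define

$$C_i=\{(\sigma,z):(z,\ell_i(\sigma))\in X\},\qquad B_j=\{(\sigma,z):(z,q_j)\in Y\}.$$

Since $q_j$ is generic, $\dim B_j\le\beta+1$. Since $X$ is irreducible, the points of $\mathbb A^a$ whose fibers have dimension greater than $\alpha$ lie in a subvariety of codimension at least 2. The line misses them, so $\dim C_i\le\alpha+1$. By (T4), the sets $C_i$ and $B_j$ define cycles modulo 2 of dimensions $\alpha+1$ and $\beta+1$.

By Property 2, the points of $C_i\cap B_j$ correspond bijectively to the $\nu_{ij}$ roots. The point above a real root is real, because the isomorphism is defined over $\Bbbk$.

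At such a point, $z$, $(z,\ell_i(\sigma))$, and $(z,q_j)$ are generic in $M$, $X$, and $Y$. The projections of Property 1 are therefore submersions there. So $C_i$ and $B_j$ are locally manifolds of dimensions $\alpha+1$ and $\beta+1$.

They meet transversally. A common tangent vector $(\dot\sigma,\dot z)$ gives a tangent vector $(\dot z,\dot\sigma(p_i-o),0)$ of $X\times_MY$. Its image $(\dot\sigma(p_i-o),0)$ is tangent to $S$. The root is simple, so $\dot\sigma=0$. Property 2 then gives $\dot z=0$.

Finally, decompose $M(\mathbb R)$ into $O(1)$ cells defined over the real closure of $\Bbbk$. Every generic point lies in an $m$-dimensional cell $\omega$. Such a cell is open in $M(\mathbb R)$, and $(0,1)\times\omega$ is semialgebraically homeomorphic to $\mathbb R^{m+1}$. Hence $\nu_{ij}$ is congruent modulo 2 to a sum of $O(1)$ intersection numbers to which Corollary 3.4 applies. Equation (3) and Lemma 2.2 complete the proof. ■

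**Theorem 4.3:** Let $h$ be a kernel of contact rank at most $d$, where $d\ge1$. For every $\varepsilon>0$, the RM and selection problems for $h$, in one-sample or two-sample form, can be solved exactly in $O(n^{2-1/d+\varepsilon})$ expected time.

**Proof:** By Lemma 2.1 it suffices to compute the row counts at a given $x$. Factor the polynomials in the description of $h$, and let $\Bbbk_0\subset\mathbb R$ be generated by the coefficients of the factors.

Take new small numbers $\eta,\eta'$, and set $s=-1/\eta'$. Set $t=x+\eta$ to compute $c_i(x)$, and $t=x-\eta$ to compute $c_i^-(x)$. We must count the entries of each row that lie in $(s,t)$.

No entry equals $s$ or $t$, and $h$ is continuous on an open set. We may therefore perturb all the $p_i$ and $q_j$ without changing these counts. Apply Lemma 4.2 over $\Bbbk=\Bbbk_0(s,t)$ to each factor, and Lemma 2.2 to the Boolean formula. The row sums of the resulting matrix are the required counts.

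In the one-sample form, perturb the row and column copies of each point separately. Evaluate the formula on the $n$ diagonal pairs directly, and subtract these values. ■

### 4.4. Examples

(1) *Covariance matrices.* Let $p$ and $q$ be symmetric $d\times d$ matrices, and let $h(p,q)$ be the spectral norm of $p-q$. The condition $s<h<t$ is determined by the signs of the principal minors of $tI\pm(p-q)$ and $sI\pm(p-q)$.

A minor of order $j$ is irreducible. At a generic zero, its gradient is given by the adjugate, a multiple of $vv^T$ for a kernel vector $v$ with $j$ coordinates. By (2), its contact rank is at most $j$. Theorem 4.3 gives the exponent $2-1/d+\varepsilon$, although each observation has $d(d+1)/2$ coordinates.

(2) *Regression from two groups.* In a linear model with $2j$ coefficients, let $p$ and $q$ be groups of $j$ observations each. Let $h$ be one coefficient of the exact fit to their union.

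By Cramer's rule, $f-tg$ is a determinant of order $2j$ whose first $j$ rows depend linearly on $p$. At a generic zero, its gradient in those rows is $\lambda v^T$, where $\lambda$ has $j$ coordinates and $v$ lies in their $j$-dimensional kernel. This rational kernel has contact rank at most $2j-1$, whereas $a=j(2j+1)$.

## 5. Counting Intersecting Pairs of Sets

Now let $A_1,\dots,A_n$ and $B_1,\dots,B_n$ be semialgebraic subsets of $\mathbb R^d$ of bounded format. Their *intersection matrix* has entry 1 if $A_i\cap B_j\ne\emptyset$, and 0 otherwise. We detect intersections through normal vectors, an idea familiar from the index formula of Kashiwara (1985).

We first make the matrix stable. If the sets are not compact, decompose each into cells, and replace every cell $\omega$ by

$$\{x\in\omega:\ |x|\le1/\eta,\ \operatorname{dist}(x,\bar\omega\setminus\omega)\ge\eta\},$$

where $\eta$ is a new small number. The sets become compact, and the matrix is unchanged.

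Next, replace every set by its closed $\eta'$-neighborhood, for a further new small number $\eta'$. This preserves the matrix and preserves convexity. Now every pair $A_i,B_j$ either is disjoint or has a common interior point.

### 5.1. Convex Sets

**Lemma 5.1:** For compact convex sets, the intersection matrix is $d$-decomposable.

**Proof:** Discard empty sets, and let $\pi_A$ denote the nearest-point projection onto $A$. The maps

$$\Gamma_A(u)=(\pi_Au,\ u-\pi_Au),\qquad\Gamma'_B(v)=(\pi_Bv,\ -v)$$

are proper semialgebraic embeddings of $\mathbb R^d$ in $\mathbb R^{2d}$, so they define $d$-cycles. If $A\cap B=\emptyset$, these cycles are disjoint.

Otherwise $A\cap B$ contains a ball, say with center $w$ and radius $\rho$. Suppose that $\Gamma_A(u)=\Gamma'_B(v)$, and put $x=\pi_Au=\pi_Bv$. Then $\nu=u-x$ and $\nu'=v-x$ are outer normals of $A$ and $B$ at $x$, and $\nu+\nu'=-x$. Hence

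$$\rho\,(|\nu|+|\nu'|)\le\langle\nu+\nu',\,x-w\rangle=\langle x,\,w-x\rangle.\tag{4}$$

This bounds $x$, $u$, and $v$ in terms of $|w|$ and $\rho$. The intersection number is thus defined. Up to a fixed sign, it is the degree of $\Gamma_A(u)-\Gamma'_B(v)$ about 0 on a large ball.

Deform both $A$ and $B$, by Minkowski interpolation, to the ball of radius $\rho$ centered at the origin. At time $\lambda$, both sets contain the ball of radius $\rho$ centered at $(1-\lambda)w$. By (4) the zeros remain bounded, so the degree is constant.

At the end of the deformation, (4) leaves only the zero $u=v=0$. Near it the map is $(u,v)\mapsto(u-v,v)$, which has degree 1. So the intersection matrix equals $\Gamma_{A_i}\cdot\Gamma'_{B_j}$ up to a fixed sign, and Corollary 3.4 applies. ■

### 5.2. Arbitrary Sets

Without convexity, crossings of opposite signs may cancel. Passing to tangent bundles squares each sign and so prevents the cancellation.

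**Lemma 5.2:** For arbitrary semialgebraic sets of bounded format, the intersection matrix is $(2d+1)$-decomposable.

**Proof:** *Reduction to an unsigned count.* Partition each stabilized set into smooth cells. To a cell $\omega$ attach the $d$-dimensional manifold

$$\{(x,\nu):x\in\omega,\ \nu\perp T_x\omega\}\subset\mathbb R^{2d}.$$

Perturb all the manifolds of $A_i$ by one vector $(u_i,e_i)$, and all those of $B_j$ by one vector $(v_j,e'_j)$. By Sard's theorem and a dimension count, each manifold of $A_i$ meets each manifold of $B_j$ transversally, in a bounded number of points. Their closures have no other common points. The translated cells in $\mathbb R^d$ also meet transversally.

If $A_i\cap B_j=\emptyset$, there is no crossing. Otherwise $(A_i+u_i)\cap(B_j+v_j)$ is compact and nonempty. Let $x$ maximize $\langle e'_j-e_i,\cdot\rangle$ on it. Then $x$ is a critical point of this function on the transversal intersection of the two cells that contain it. Hence $e'_j-e_i=\nu-\nu'$ for normals $\nu,\nu'$ of these cells, and $(x,\nu+e_i)$ is a crossing.

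Thus the sets intersect exactly when the total number of crossings is positive. By Lemma 2.2, it suffices to decompose the number of crossings of one manifold $C$ per row with one manifold $B$ per column.

*Removing the signs.* Let $\rho$ be the reciprocal of a new small number, and set

$$\widehat C=\{(z,w):z\in C,\ |z|<\rho,\ w\in T_zC,\ |w|<1\}\subset\mathbb R^{4d}.$$

Define $\widehat B$ in the same way. A chart $\phi$ of $C$ induces the chart $(y,y')\mapsto(\phi(y),d\phi_y\,y')$ of $\widehat C$. The transition maps of these charts have square determinants, so they orient $\widehat C$. The same applies to $\widehat B$. We obtain compact $2d$-chains.

By transversality, their supports meet only at the points $(z,0)$ with $z\in C\cap B$. These points avoid both boundaries. Let $U$ and $V$ be basis matrices of $T_zC$ and $T_zB$. The sign of the crossing at $(z,0)$ is that of

$$\det\begin{pmatrix}U&0&V&0\\0&U&0&V\end{pmatrix}=(-1)^d\det(U\ V)^2 .$$

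Therefore $\widehat C\cdot\widehat B=(-1)^d\,|C\cap B|$.

*Closing the chains.* In $\mathbb R^{4d+1}$, let $A^*=\partial(\widehat C\times[-1,1])$. Let $\psi$ be the minimum of 1 and the distance to the support of $\partial\widehat B$, and let $\Lambda$ be the reciprocal of a new small number. Let $B^*$ be $\widehat B\times\{0\}$ minus the graph of $\Lambda\psi$ over $\widehat B$.

Since $\psi$ vanishes on $\partial\widehat B$, the chain $B^*$ is a compact boundary. At every common point of $\widehat C$ and $\widehat B$ we have $\Lambda\psi>1$. So $A^*$ and $B^*$ are disjoint, and

$$\operatorname{lk}(A^*,B^*)=(\widehat C\times[-1,1])\cdot(\widehat B\times\{0\})=\pm|C\cap B|,$$

with a sign that depends only on $d$. Both cycles have dimension $2d$, so Theorem 3.3 applies with $2d+1$ in place of $d$. ■

**Theorem 5.3:** Given two families of $n$ semialgebraic sets of bounded format in $\mathbb R^d$, we can find, for every set of the first family, the number of sets of the second family that it meets. The expected time is

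- $O(n^{2-1/(2d+1)+\varepsilon})$ in general, and
- $O(n^{2-1/d+\varepsilon})$ if all the sets are compact and convex.

For nonempty compact sets, the same two bounds hold for the RM and selection problems under minimum Euclidean distance. The first bound also holds under Hausdorff distance.

**Proof:** The counts are the row sums of the matrices in Lemmas 5.1 and 5.2.

For $x\ge0$, the minimum distance of $A$ and $B$ is at most $x$ exactly when $B$ meets the closed $x$-neighborhood of $A$. This neighborhood is convex if $A$ is. The Hausdorff distance is at most $x$ exactly when each set misses the complement of the closed $x$-neighborhood of the other. Strict inequality is tested by decreasing $x$ by a new small number. Now apply Lemmas 2.2 and 2.1. ■

For example, intersecting pairs of compact convex sets in $\mathbb R^3$ can be counted in $O(n^{5/3+\varepsilon})$ expected time, for every fixed bound on their format. The general range searching exponent is already $9/5$ for ellipsoids, and it tends to 2 as the degree grows.

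## 6. Reductions from Hopcroft's Problem

Hopcroft's problem asks whether any of $n$ given points lies on any of $n$ given hyperplanes. We take all coordinates and coefficients to be integers. The reductions below magnify the kernel near one pair of points, in the spirit of the infinitesimal reductions of Erickson (1995).

**Theorem 6.1:** Let $h$ be a rational kernel of contact rank $d\ge2$. With $O(n)$ additional arithmetic operations:

1. Hopcroft's problem in $\mathbb R^d$ reduces to $O(\log n)$ two-sample selection problems for $h$ of size $n$.
2. Hopcroft's problem in $\mathbb R^{d-1}$ reduces to one two-sample RM problem for $h$ of size $2n+1$.

**Proof:** Choose a real point $(p^*,q^*)$ of the domain at which both gradients of $h$ are nonzero and the form (1) has rank $d-1$. Put $t=h(p^*,q^*)$.

Choose $e_1,\dots,e_{d-1}$ and $e'_1,\dots,e'_{d-1}$ in the two kernels so that $h_{pq}(e_i,e'_j)$ is the identity matrix. Choose $e_0$ and $e'_0$ with $e_0\cdot\nabla_ph=e'_0\cdot\nabla_qh=1$. For $U\in\mathbb R^d$, write $\bar U=\sum_{i\ge1}U_ie_i$ and

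$$p(U)=p^*+\delta\bar U+\delta^2\Big(U_0-\tfrac12h_{pp}(\bar U,\bar U)\Big)e_0 .$$

Define $q(V)$ symmetrically. Suppose that all coordinates of $U$ and $V$ are $O(R)$, where $R\ge1$ and $\delta R$ is small. Taylor's theorem gives

$$h(p(U),q(V))-t=\delta^2\,\Psi(U,V)+O(\delta^3R^3),\qquad\Psi(U,V)=U_0+V_0+\sum_{i\ge1}U_iV_i .$$

Take $\delta=c/R^4$ for a small constant $c$. Then $h-t$ has the sign of $\Psi$ whenever $|\Psi|\ge1/(2R)$.

*Part 1.* After an integer shear, no hyperplane is parallel to the $U_0$-axis. Let $R$ bound all the integers of the instance. Dividing by the coefficient of $U_0$ puts each hyperplane in the form $\Psi(\cdot,V)=0$. At the given points, $\Psi$ is either zero or at least $1/R$ in absolute value.

Form two instances by adding $1/(2R)$ and $-1/(2R)$ to every $V_0$. Their numbers of entries below $t$ differ exactly when there is an incidence. Each number is found by binary search on the rank.

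*Part 2.* Let $R$ again bound the integers of the instance. Use the given points as the vectors $(U_1,\dots,U_{d-1})$, with $U_0=0$. A column $V$ can then represent any affine function of the point.

For each hyperplane $\lambda=0$, create the columns $\lambda-\frac12$ and $-\lambda-\frac12$. Add one constant column $\frac12$. The number of negative entries in a row is $n$ plus the number of incidences of its point. The row median of $h$ is thus below $t$ exactly when that point lies on a hyperplane.

Finally, use large values of $|U_0|$ to add $n$ rows that are entirely negative and one row that is entirely positive. The RM is below $t$ exactly when some incidence exists. ■

## 7. Discussion

We have extended inversion counting to linking numbers of semialgebraic cycles. The resulting exponents depend only on the contact rank of a kernel, or on the dimension of the space that contains the sets. The number of parameters per object affects only the constants.

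The results have the following limitations.

- The algorithms are theoretical. Their constants are very large, and they have not been implemented.
- Theorem 4.3 improves on range searching when the contact rank is small relative to the number of coordinates. For $a=b$, this means $d<(a+1)/2$. For slopes it gives $O(n^{1+\varepsilon})$, so the specialized $O(n\log n)$ algorithms remain better.
- We do not prove that any exponent is optimal. Theorem 6.1 consists of reductions, and the classical exponent for Hopcroft's problem in $\mathbb R^d$ is $2-2/(d+1)$, which is below ours.

Two questions remain open. The first is whether the exponent $2-1/d$ can be attained for arbitrary sets in Theorem 5.3. The second concerns kernels that are not rational, for which we require small contact rank of every polynomial in the description. We do not know whether it suffices to require it of the hypersurfaces that actually bound the set $\{s<h<t\}$.
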